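# When Dual Solvability Alone Characterizes the Farkas-Minkowski Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Farkas-Minkowski and locally Farkas-Minkowski properties of an infinite convex system are known to be equivalent to two simultaneous requirements on a family of Lagrange dual problems: solvability and absence of a duality gap. We show when the second requirement can be deleted. Consider a consistent system of lower semicontinuous convex inequalities in a Banach space. Suppose that either the space has a weak* compactness property (CC), shared by all separable and all weakly compactly generated spaces, or the constraints depend upper semicontinuously on a σ-compact (for instance, countable) index set. Then the system is locally Farkas-Minkowski if and only if primal solvability implies dual solvability for every coercive Lipschitz convex objective. It is Farkas-Minkowski if and only if a homogenized dual is solvable for every coercive Lipschitz convex objective, and no homogenization is needed when the solution set is bounded. Among normed spaces, completeness and (CC) are exactly what the non-homogenized criteria require in order to hold for arbitrary index sets.

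## 1 Introduction

Let $X$ be a real Banach space and let

$$\sigma:=\{f_t(x)\le 0,\ t\in T;\ x\in C\},$$

where $C\subset X$ is closed and convex, $T$ is any set, and each $f_t:X\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (lsc). The solution set $A$ of $\sigma$ is always assumed nonempty. By an *objective* we mean a proper lsc convex function $f$ with $A\cap\operatorname{dom}f\neq\emptyset$. It determines the problems

$$(\mathrm P_f)\quad \inf_{x\in A}f(x),\qquad\qquad (\mathrm D_f)\quad \sup_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in X}\{f(x)+g_\lambda(x)\}.$$

Here $\mathbb R_+^{(T)}$ is the cone of finitely supported nonnegative families, $\delta_C$ is the indicator function of $C$, and $g_\lambda:=\delta_C+\sum_{\lambda_t>0}\lambda_tf_t$. A problem is *solvable* if its value is finite and attained.

Goberna, Jeyakumar and López [8] worked in locally convex spaces and assumed each $f_t$ continuous at some point of $A$. They proved that $\sigma$ is Farkas-Minkowski (FM) exactly when $\inf(\mathrm P_f)=\max(\mathrm D_f)$ for a large class of convex objectives or, equivalently, for the linear ones [8, Theorem 4.1]. Restricting this identity to solvable primal problems characterizes the locally Farkas-Minkowski (LFM) systems [8, Theorem 5.1].

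These theorems have been extended in several directions. Boţ, Grad and Wanka [1] characterized strong and total duality under linear perturbations of a fixed objective. Fang, Li and Ng [5, 6] dispensed with continuity and lower semicontinuity of the data. Multipliers with prescribed supports are treated in [2], and further closedness criteria in [3]. For finite dimensional conic linear systems over nice cones, Pataki [12] gave a geometric criterion. In all these works the duality property being characterized includes the equality of the two optimal values.

Our first aim is to remove that equality from the hypotheses and obtain it as a conclusion. We do so under the following assumption, in which (CC) is the property of Definition 2.2:

$$(S):\quad\begin{cases}\text{(a) } X \text{ has property (CC), or}\\ \text{(b) } T\text{ is a σ-compact space and } t\mapsto f_t(x) \text{ is upper semicontinuous for each } x\in C.\end{cases}$$

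Alternative (a) covers arbitrary systems in separable or weakly compactly generated Banach spaces. Alternative (b) covers, in every Banach space, countable systems and continuous systems with a compact index set. No continuity of $f_t$ on $X$ is required.

Under (S), we show that an objective has no duality gap as soon as its dual stays solvable under all convex perturbations with small Lipschitz constant (Theorem 3.1). We then characterize the FM systems (Theorem 4.2) and the LFM systems (Theorem 5.1) by conditions that never compare optimal values. Two restrictions are involved, and examples show that both are unavoidable. The test objectives cannot all be linear. Moreover, the test for FM must in general be homogenized when $A$ has asymptotes.

In a reflexive space a coercive problem has no duality gap, by the minimax theorem, so there our criteria involving $(\mathrm D_f)$ follow from standard arguments. Their substance lies in spaces such as $c_0$, $L^1[0,1]$ and $C[0,1]$. In $c_0$, for instance, a coercive problem over a bounded set and its dual can both be solvable and have different values.

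Our second aim is to find the normed spaces in which these criteria hold for all systems. They are precisely the complete spaces with property (CC) (Theorem 6.1). In particular, the results do not extend to all the locally convex spaces allowed in [8].

The idea that universal attainment forces compactness goes back to James's theorem; see [4], and [11] for a version with convex functions. We do not use those theorems. We borrow instead Šmulian's notion of convex compactness (see [7]) and a case of Simons's theorem on local maximal monotonicity [14], which we reprove.

Section 2 fixes the tools, and Section 3 deals with a single objective. Sections 4 and 5 treat the FM and LFM systems, respectively. Section 6 shows that the assumption on the space is sharp.

## 2 Preliminaries

The closed unit balls of $X$ and $X^*$ are denoted by $U$ and $B$. In $X^*$ and $X^*\times\mathbb R$, "cl" means weak* closure. We write $\mathcal L(X)$ for the set of Lipschitz convex functions $f:X\to\mathbb R$ that are coercive, i.e., $f(x)\to+\infty$ as $\|x\|\to\infty$.

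We use the Krein-Šmulian and Bishop-Phelps theorems [4] and the following facts of convex analysis [15].

**(F1)** If $h$ is proper convex and $k:X\to\mathbb R$ is continuous convex, then $\inf(h+k)=\max_{w\in X^*}\{-h^*(w)-k^*(-w)\}$ and $\partial(h+k)=\partial h+\partial k$.

**(F2)** (Ekeland's principle.) If $h$ is proper, lsc, convex and bounded below, and $\varepsilon>0$, there are $x\in X$ and $w\in\partial h(x)$ with $h(x)\le\inf h+\varepsilon$ and $\|w\|\le\varepsilon$.

**(F3)** (Biconjugation.) Let $W\subset X^*\times\mathbb R$ be nonempty and convex, with $W+(\{0\}\times\mathbb R_+)\subset W$. If $\psi(x):=\sup_{(w,r)\in W}\{w(x)-r\}$ is finite at some point, then $\operatorname{cl}W=\operatorname{epi}\psi^*$.

For an objective $f$ put

$$K_f:=\{(w,r)\in X^*\times\mathbb R\mid w-r\le f+g_\lambda\ \text{ for some }\lambda\in\mathbb R_+^{(T)}\}.$$

This set is convex, and $K_0$ is a cone. Each $f+g_\lambda$ is proper, lsc and convex, and $\sup_\lambda g_\lambda=\delta_A$. Hence

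$$\sup_{(w,r)\in K_f}\{w(x)-r\}=f(x)+\delta_A(x),\qquad x\in X.\tag{2.1}$$

We call $\lambda$ a *multiplier* for $f$ if $\alpha:=\inf_Af$ is finite and $f+g_\lambda\ge\alpha$. Thus a multiplier exists exactly when $(0,-\alpha)\in K_f$. *Strong duality* holds for $f$ if $\alpha=-\infty$ or $f$ has a multiplier. An optimal solution of $(\mathrm D_f)$ need not be a multiplier.

**Definition 2.1** *The system $\sigma$ is FM if $K_0$ is weak\*-closed. It is LFM if every $v\in X^*$ attaining its infimum on $A$ has a multiplier.*

Under the continuity assumption of [8] these are the notions used there, by [8, proof of Lemma 4.1, and Theorem 5.1]. By (2.1) and (F3), $\operatorname{cl}K_0=\operatorname{epi}\delta_A^*$. So $\sigma$ is FM if and only if strong duality holds for every $v\in X^*$, and FM implies LFM.

An objective $f$ is *qualified* if $\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ is weak*-closed. This is the class in [8, Theorem 4.1], and it contains every objective that is finite and continuous at a point of $A$. If $f$ is qualified and $\inf_Af$ is finite, Fenchel duality [8, Lemma 4.2] gives $v\in X^*$, bounded below on $A$, such that

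$$f(x)-\inf_Af\ \ge\ v(x)-\inf_Av,\qquad x\in X.\tag{2.2}$$

Every minimizer, or minimizing sequence, of $f$ on $A$ is then one of $v$. Every multiplier for $v$ is one for $f$.

**Lemma 2.1** *Let $f$ be an objective and $\Phi:=f+\delta_A$.*

*(i) For every continuous convex $k:X\to\mathbb R$,*

$$\sup(\mathrm D_{f+k})=-\inf_{(w,r)\in K_f}\{r+k^*(-w)\},$$

*and $(\mathrm D_{f+k})$ is solvable if and only if this infimum is finite and attained.*

*(ii) Let $\rho>0$, let $\chi:\rho B\to\mathbb R$ be bounded, convex and weak\*-lsc, and put*

$$k_\chi(x):=\max_{w\in\rho B}\{-w(x)-\chi(w)\}.$$

*Then $k_\chi$ is convex and $\rho$-Lipschitz, and $k_\chi^*(-w)$ equals $\chi(w)$ on $\rho B$ and $+\infty$ elsewhere. If some $v\in\partial\Phi(y)\cap\rho B$ minimizes $w\mapsto\chi(w)+w(y)$ on $\rho B$, then $y$ solves $(\mathrm P_{f+k_\chi})$.*

**Proof.** For (i), apply (F1) to $h=f+g_\lambda$ and take the supremum over $\lambda$. In (ii), $k_\chi$ is a finite supremum of $\rho$-Lipschitz affine functions, and its conjugate is given by biconjugation. The assumption on $v$ yields $-v\in\partial k_\chi(y)$, so $0\in\partial(\Phi+k_\chi)(y)$. $\square$

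**Definition 2.2** *A bounded convex set $Q\subset X^*$ is countably convex-compact if every decreasing sequence of weak\*-closed convex sets, each meeting $Q$, has a common point in $Q$. The space $X$ has property (CC) if every such $Q$ is weak\*-closed.*

A countably convex-compact set $Q$ is weak* sequentially closed, and hence norm closed. Indeed, if $w_n\in Q$ and $w_n\to w$ weak*, the only common point of the sets $\operatorname{cl}\operatorname{co}\{w_j\mid j\ge n\}$ is $w$.

Consequently, $X$ has (CC) whenever weak* closures of bounded subsets of $X^*$ are reached by sequences. This is so in every weakly compactly generated Banach space [4], in particular in every separable or reflexive one.

## 3 Dual solvability under perturbations of the objective

Throughout this section we assume (S), fix an objective $f$ and $\rho>0$, and put

$$\Phi:=f+\delta_A,\qquad W:=K_f\cap(\rho B\times\mathbb R).$$

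The first lemma converts a point missing from $W$ into an unattained infimum.

**Lemma 3.1** *Let $(w_0,r_0)\in(\operatorname{cl}W)\setminus W$ and let $N\subset X$ be finite. There are a bounded convex weak\*-lsc function $\theta:\rho B\to\mathbb R_+$ and points $(w_n,r_n)\in W$, $n\ge1$, such that:*

*(i) $r_n\to r_0$ and $\theta(w_n)\to0$;*

*(ii) $\theta(w)\ge|(w-w_0)(x)|$ for all $w\in\rho B$ and $x\in N$;*

*(iii) $\theta(w)>0$ whenever $(w,r_0)\in W$.*

**Proof.** Put $\theta_0(w):=\sum_{x\in N}|(w-w_0)(x)|$ and

$$Q:=\{w\mid (w,r_0)\in W,\ \theta_0(w)=0\}.$$

This set is bounded and convex, and $w_0\notin Q$.

*Case 1: there is a sequence $(z_j)$ in $U$ such that no $w\in Q$ agrees with $w_0$ at every $z_j$.* Take

$$\theta(w):=\theta_0(w)+\sum_{j\ge1}2^{-j}|(w-w_0)(z_j)|.$$

Then (ii) and (iii) hold. The function $\theta$ is weak*-continuous on $\rho B$ and vanishes at $w_0$. So $(w_0,r_0)\in\operatorname{cl}W$ provides a sequence satisfying (i).

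Case 1 always occurs under (S)(b). To see this, write $T$ as an increasing union of compact sets $T_n$. For $m\ge0$ and $n\ge1$, consider the tuples

$$\big((t_i),(\mu_i),w,r\big)\in T_n^m\times[1/n,n]^m\times nB\times[-n,n]$$

such that $w(x)-r\le f(x)+\sum_{i=1}^m\mu_if_{t_i}(x)$ for all $x\in C$. By upper semicontinuity they form a closed, hence compact, set. The projections of these sets to $X^*\times\mathbb R$ have union $K_f$. Thus $K_f$, and with it $Q$, is weak* σ-compact. The open sets $\{w\mid w(z)\neq w_0(z)\}$, $z\in U$, cover $Q$, so countably many of them do.

*Case 2: there is no such sequence.* Then $w_0\in(\operatorname{cl}Q)\setminus Q$, and $X$ has (CC) by the previous paragraph. Hence there is a decreasing sequence of weak*-closed convex sets $D_j$, each meeting $Q$, whose intersection misses $Q$. Take

$$\theta(w):=\theta_0(w)+\sum_{j\ge1}2^{-j}\operatorname{dist}(w,D_j).$$

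Each distance is convex and at most $2\rho$ on $\rho B$. It is weak*-lsc because the sets $D_j+sB$, $s>0$, are weak*-closed. Again (ii) and (iii) hold. For (i), choose $w_n\in Q\cap D_n$ and $r_n:=r_0$; then $\theta(w_n)\le 2^{1-n}\rho$. $\square$

Suppose now that $(\mathrm D_f)$ is solvable, with value $\beta$, and define

$$\psi(x):=\sup_{(w,r)\in W}\{w(x)-r\}.$$

Since $(0,-\beta)\in W$, we have $\beta\le\psi\le\Phi$. Hence $\psi$ is finite, convex and $\rho$-Lipschitz. By (F3), $\operatorname{cl}W=\operatorname{epi}\psi^*$.

**Lemma 3.2** *Suppose that $(\mathrm D_f)$ is solvable, and that $(\mathrm D_{f+k})$ is solvable for every $\rho$-Lipschitz convex $k$ for which $(\mathrm P_{f+k})$ is solvable. If $\partial\psi(x_0)$ contains a point of norm less than $\rho$, then $\psi(x_0)=\Phi(x_0)$ and*

$$\big(w_0,\ w_0(x_0)-\psi(x_0)\big)\in W\tag{3.1}$$

*for every $w_0\in\partial\psi(x_0)$.*

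**Proof.** *Step 1.* We prove (3.1) for $w_0\in\partial\psi(x_0)$ in each of two situations:

(α) $\partial\psi(x_0)\subset\partial\Phi(x_0)$;

(β) $\|w_0\|<\rho$ and $w_0\notin\partial\Phi(x_0)$.

Put $r_0:=w_0(x_0)-\psi(x_0)=\psi^*(w_0)$, so that $(w_0,r_0)\in\operatorname{cl}W$. Suppose that $(w_0,r_0)\notin W$. We shall find $y\in X$, $v\in\partial\Phi(y)\cap\rho B$, $\varepsilon>0$, and $\theta$, $(w_n,r_n)$ as in Lemma 3.1 with $N=\{x_0,y\}$, such that

$$\varepsilon\theta(v)\le(v-w_0)(x_0-y).\tag{3.2}$$

In situation (α), take $y:=x_0$, apply Lemma 3.1, and let $v$ be a weak* cluster point of $(w_n)$. Lower semicontinuity gives $\theta(v)=0$, and so $v(x_0)=w_0(x_0)$. From $w_n-r_n\le\psi$ we get $v-r_0\le\psi$, with equality at $x_0$. Hence $v\in\partial\psi(x_0)\subset\partial\Phi(x_0)$, and (3.2) holds with $\varepsilon=1$.

In situation (β), the function $h:=\Phi-w_0$ is bounded below by $-r_0$ and is not minimized at $x_0$. Choose $x_1\in X$ and $\eta>0$ with

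$$h(x_1)+3\eta\|x_1-x_0\|<h(x_0),\qquad \|w_0\|+3\eta\le\rho.\tag{3.3}$$

Apply (F2) and (F1) to $h+2\eta\|\cdot-x_0\|$. We obtain $y\in X$, $v\in\partial\Phi(y)$ and $j\in B$ such that

$$j(y-x_0)=\|y-x_0\|,\qquad \|v-w_0+2\eta j\|\le\eta.$$

Thus $v-w_0\in\partial h(y)$ has norm at most $3\eta$. By (3.3), $y\neq x_0$ and $v\in\rho B$. Moreover,

$$(v-w_0)(x_0-y)\ge\eta\|y-x_0\|>0.$$

(This is the case of [14] mentioned in the introduction.) Now apply Lemma 3.1 and take $\varepsilon$ small enough for (3.2).

In both situations put $c:=\varepsilon\theta(v)-v(x_0-y)$ and

$$\chi(w):=\max\{\varepsilon\theta(w)-w(x_0),\ c-w(y)\},\qquad w\in\rho B.$$

We have $\chi(w)+w(y)\ge c$, with equality at $w=v$. By Lemma 2.1(ii), $(\mathrm P_{f+k_\chi})$ is solvable. So $(\mathrm D_{f+k_\chi})$ is solvable, and $r+\chi(w)$ attains its infimum on $W$.

For every $(w,r)\in W$,

$$r+\chi(w)\ \ge\ r-w(x_0)+\varepsilon\theta(w)\ \ge\ -\psi(x_0)+\varepsilon\theta(w).\tag{3.4}$$

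On the other hand, Lemma 3.1(i) and (ii), together with (3.2), give

$$r_n+\chi(w_n)\to r_0+\max\{-w_0(x_0),\,c-w_0(y)\}=r_0-w_0(x_0)=-\psi(x_0).$$

The infimum is therefore $-\psi(x_0)$. By (3.4), a minimizer $(w,r)$ satisfies $\theta(w)=0$ and $r=w(x_0)-\psi(x_0)$. Lemma 3.1(ii) then gives $r=r_0$, which contradicts Lemma 3.1(iii).

*Step 2.* Suppose that (3.1) holds for some $w_0$ with $\|w_0\|<\rho$, and let $r_0:=w_0(x_0)-\psi(x_0)$. Given $(w,r)\in K_f$, the point $(1-s)(w_0,r_0)+s(w,r)$ belongs to $W$ for small $s>0$. Hence

$$(1-s)\psi(x_0)+s\,(w(x_0)-r)\le\psi(x_0),$$

that is, $w(x_0)-r\le\psi(x_0)$. By (2.1), $\Phi(x_0)=\psi(x_0)$. Since $\psi\le\Phi$, this implies (α).

*Step 3.* Suppose that (α) fails. Move a point of $\partial\psi(x_0)\setminus\partial\Phi(x_0)$ slightly towards a point of $\partial\psi(x_0)$ of norm less than $\rho$. As $\partial\Phi(x_0)$ is closed, we obtain $w_0\in\partial\psi(x_0)$ satisfying (β). Steps 1 and 2 then give (α), a contradiction.

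So (α) holds. Step 1 gives (3.1) for every $w_0\in\partial\psi(x_0)$, and Step 2 gives $\psi(x_0)=\Phi(x_0)$. $\square$

The following theorem requires no constraint qualification and no qualification of $f$.

**Theorem 3.1** *Assume (S), and let $f$ be an objective. Each of the following conditions implies that $f$ has a multiplier, so that $\inf(\mathrm P_f)=\max(\mathrm D_f)$.*

*(i) $(\mathrm P_f)$ is solvable and, for some $\rho>0$, $(\mathrm D_{f+k})$ is solvable for every $\rho$-Lipschitz convex $k$ for which $(\mathrm P_{f+k})$ is solvable.*

*(ii) For some $\rho>0$, $(\mathrm D_{f+k})$ is solvable for every $\rho$-Lipschitz convex $k$.*

**Proof.** In both cases $k=0$ shows that $(\mathrm D_f)$ is solvable, so Lemma 3.2 applies. By (F2) there are $x_n\in X$ and $w_n\in\partial\psi(x_n)$ with $\psi(x_n)\to\inf\psi$, $\|w_n\|<\rho$ and $\|w_n\|\to0$. The lemma gives

$$\psi(x_n)=\Phi(x_n),\qquad \big(w_n,\ w_n(x_n)-\Phi(x_n)\big)\in W.\tag{3.5}$$

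Since $\psi\le\Phi$, it follows that $\inf\psi=\inf\Phi=:\alpha$, a finite number.

Assume (i), and let $\bar x$ solve $(\mathrm P_f)$. Then $\psi(\bar x)=\alpha$ and $0\in\partial\psi(\bar x)$. Lemma 3.2 gives $(0,-\alpha)\in W$.

Assume (ii). Weak duality for linear $k$ shows that $\Phi^*$ is finite on $\rho B$. Being lsc and convex on the Banach space $X^*$, it is norm continuous and subdifferentiable at $0$. As $\Phi^*(0)=-\alpha$, there is $L\ge0$ with $\Phi^*(w)\ge-\alpha-L\|w\|$ for all $w$.

Take $\chi(w):=(L+1)\|w\|$ on $\rho B$. For $(w,r)\in W$,

$$r+\chi(w)\ge\Phi^*(w)+\chi(w)\ge-\alpha+\|w\|.$$

At the points in (3.5), the left side is at most $\Phi^*(w_n)+\chi(w_n)$, which tends to $-\alpha$. So its infimum on $W$ is $-\alpha$. By (ii) and Lemma 2.1 this infimum is attained, necessarily at $(0,-\alpha)$. $\square$

**Example 3.1** Linear perturbations are not enough. In $X=c_0$ consider

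$$\sigma=\{u(x)\le h(u),\ u\in\ell^1\},\qquad h(u):=\|u\|_1+2\Big|\sum_iu_i\Big|.$$

Since $h$ is sublinear, $K_0=\operatorname{epi}h$. Hence $(\mathrm D_v)$ is solvable for every $v\in X^*$, with value $-h(-v)$.

Taking $u=\pm(e_i-e_j)$ and letting $j\to\infty$ shows that $A\subset2U$. Also $2e_1\in A$, because $2u_1\le\|u\|_1+|\sum_iu_i|$. So $v(x)=-x_1$ has primal minimum $-2$ and dual maximum $-3$, and $\sigma$ is not LFM.

The coercive objective $f(x)=-x_1+2\operatorname{dist}(x,3U)$ has the same two values, both attained. Indeed, $f^*(-w)=3\|w-e_1\|_1$ on its domain and $h$ is $3$-Lipschitz, so $h(w)+f^*(-w)$ is minimized at $w=e_1$.

## 4 Characterizing the Farkas-Minkowski systems by dual solvability

We first replace linear objectives by coercive ones.

**Lemma 4.1** *Let $v\in X^*$ have a minimizing sequence $(y_n)$ on $A$ with $\|y_n\|\le R-1$, and put*

$$f:=v+(\|v\|+2)\operatorname{dist}(\cdot,RU).$$

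*Then $f+k\in\mathcal L(X)$ for every $1$-Lipschitz convex $k$, the sequence $(y_n)$ is minimizing for $f$ on $A$, and every multiplier for $f$ is a multiplier for $v$.*

**Proof.** The function $f+k-\|\cdot\|$ is bounded below, which gives the first assertion. Since $f\ge v$, with equality on $RU$, we have $\inf_Af=\inf_Av=:\alpha$ and $f(y_n)\to\alpha$.

Let $f+g_\lambda\ge\alpha$ and $x\in X$. Choose $s\in\,]0,1[$ with $s\|x\|\le1$. Then $(1-s)y_n+sx\in RU$ and $g_\lambda(y_n)\le0$, so convexity gives

$$\alpha\le(1-s)v(y_n)+s\,(v+g_\lambda)(x).$$

Letting $n\to\infty$ yields $(v+g_\lambda)(x)\ge\alpha$. $\square$

**Theorem 4.1** *Assume (S). The following statements are equivalent:*

*(i) $(\mathrm D_f)$ is solvable for every $f\in\mathcal L(X)$.*

*(ii) Strong duality holds for every qualified objective having a bounded minimizing sequence on $A$.*

**Proof.** [(i) ⇒ (ii)] By (2.2), it suffices to treat $v\in X^*$ with a bounded minimizing sequence. The function $f$ of Lemma 4.1 satisfies Theorem 3.1(ii) with $\rho=1$. It therefore has a multiplier, and so does $v$.

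[(ii) ⇒ (i)] Every $f\in\mathcal L(X)$ is qualified and bounded below, and its minimizing sequences are bounded. $\square$

**Definition 4.1** *A functional $v\in X^*$ is asymptotic for $A$ if it is bounded below on $A$ but has no bounded minimizing sequence there.*

To reach these functionals we use homogenization, a standard device (see, e.g., [12]). For $F\in\mathcal L(X\times\mathbb R)$, the *homogenized dual* is

$$(\widehat{\mathrm D}_F)\qquad\sup_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in X,\ \tau>0}\{F(\tau x,\tau)+\tau g_\lambda(x)\}.$$

**Theorem 4.2** *Assume (S). The following statements are equivalent:*

*(i) $\sigma$ is FM.*

*(ii) Strong duality holds for every qualified objective.*

*(iii) $(\mathrm D_f)$ is solvable for every $f\in\mathcal L(X)$, and strong duality holds for every asymptotic functional.*

*(iv) $(\widehat{\mathrm D}_F)$ is solvable for every $F\in\mathcal L(X\times\mathbb R)$.*

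**Proof.** The implication (i) ⇒ (ii) follows from (2.2), as in [8], and (ii) ⇒ (iii) is clear.

[(iii) ⇒ (i)] Theorem 4.1 covers the linear objectives that are bounded below on $A$ and not asymptotic. So strong duality holds for every $v\in X^*$.

To deal with (iv), put $G_\lambda(z,\tau):=\tau g_\lambda(z/\tau)$ for $\tau>0$, and $G_\lambda(z,\tau):=+\infty$ otherwise. This function is proper and convex. The value $G_\lambda^*(w,-r)$ is $0$ if $w-r\le g_\lambda$, and $+\infty$ otherwise. By (F1),

$$\sup(\widehat{\mathrm D}_F)=-\inf_{(w,r)\in K_0}F^*(-w,r),\tag{4.1}$$

and one side is attained exactly when the other is. Both are finite, because $(0,0)\in K_0$, $F$ is bounded below and $F^*\ge-F(0,0)$.

[(i) ⇒ (iv)] The function $F^*$ is weak*-lsc with bounded domain, and $K_0$ is weak*-closed. So the infimum in (4.1) is attained.

[(iv) ⇒ (i)] Suppose that the convex cone $K_0$ is not weak*-closed. By the Krein-Šmulian theorem, neither is $W:=K_0\cap(B\times\mathbb R)$. Take $(w_0,r_0)\in(\operatorname{cl}W)\setminus W$, and let $\theta$ be given by Lemma 3.1 with $f=0$, $\rho=1$ and $N=\emptyset$. Put $E:=B\times[-|r_0|-1,|r_0|+1]$ and

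$$F(z,\tau):=\max_{(w,r)\in E}\{-w(z)+r\tau-\theta(w)-|r-r_0|\}.$$

Since $E$ is a bounded norm neighborhood of the origin and $\theta$ is bounded, $F\in\mathcal L(X\times\mathbb R)$. Moreover, $F^*(-w,r)$ equals $\theta(w)+|r-r_0|$ on $E$ and $+\infty$ elsewhere. By Lemma 3.1(i) and (iii), the infimum in (4.1) is $0$ and is not attained. This contradicts (iv). $\square$

**Corollary 4.1** *Assume (S), and suppose that $A$ has no asymptotic functional, as happens when $A$ is bounded or is the sum of a bounded set and a cone containing the origin. Then $\sigma$ is FM if and only if $(\mathrm D_f)$ is solvable for every $f\in\mathcal L(X)$.*

For a linear system $\{a_t(x)\ge b_t,\ t\in T\}$ with $a_t\in X^*$, the problems in this corollary are the penalized Haar duals

$$\sup_{\lambda\in\mathbb R_+^{(T)}}\Big\{\sum_t\lambda_tb_t-f^*\Big(\sum_t\lambda_ta_t\Big)\Big\}.\tag{4.2}$$

**Example 4.1** The assumption on $A$ in Corollary 4.1 cannot be dropped, even if non-coercive objectives are tested as well. We add two redundant constraints to the system of [8, Example 3.1]:

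$$\sigma=\{x_1+t^2x_2\ge2t,\ t>0;\ \ x_1\ge-1,\ x_2\ge-1\}.$$

Here $A=\{x\in\mathbb R_+^2\mid x_1x_2\ge1\}$. Problem (4.2) amounts to maximizing $q-f^*$ on $\mathbb R^2_+$, where $q(u)=2\sqrt{u_1u_2}$ in the interior and $q(u)=-u_1-u_2$ on the boundary. The objective $x_1$ has primal value $0$ and dual value $-1$, so $\sigma$ is not FM.

Nevertheless, $(\mathrm D_f)$ is solvable for every convex $f:\mathbb R^2\to\mathbb R$ bounded below on $A$. By (F1), $2\sqrt{u_1u_2}-f^*(u)$ has a finite maximum on $\mathbb R_+^2$, at some $\bar u$.

Suppose first that $\operatorname{dom}f^*$ contains an interior point $u'$ of the quadrant. Then $\bar u$ is not a nonzero boundary point, since a step of size $s$ towards $u'$ would gain order $\sqrt s$ and lose $O(s)$. So $\bar u$ also maximizes $q-f^*$.

Otherwise, the dual maximizes $-u_1-u_2-f^*(u)$ on $\mathbb R^2_+$. This function is finite at $\bar u$, and its maximum is attained because $f^*$ is lsc and grows superlinearly.

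## 5 Characterizing the locally Farkas-Minkowski systems by dual solvability

For the LFM property, neither homogenization nor a restriction on $A$ is needed.

**Theorem 5.1** *Assume (S). The following statements are equivalent:*

*(i) $\sigma$ is LFM.*

*(ii) $\min(\mathrm P_f)=\max(\mathrm D_f)$ for every qualified objective $f$ for which $(\mathrm P_f)$ is solvable.*

*(iii) $(\mathrm D_f)$ is solvable for every $f\in\mathcal L(X)$ for which $(\mathrm P_f)$ is solvable.*

**Proof.** The implication (i) ⇒ (ii) follows from (2.2), and (ii) ⇒ (iii) is clear.

[(iii) ⇒ (i)] Let $v\in X^*$ attain its infimum on $A$ at $y$. Let $f$ be given by Lemma 4.1 for the constant sequence $y_n=y$. Then $y$ solves $(\mathrm P_f)$, and $f+k\in\mathcal L(X)$ for every $1$-Lipschitz convex $k$. By (iii), Theorem 3.1(i) applies with $\rho=1$. So $f$ has a multiplier, which is also a multiplier for $v$. $\square$

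Example 3.1 shows that $\mathcal L(X)$ cannot be replaced by $X^*$ in Theorem 5.1(iii) or in Corollary 4.1.

## 6 Characterizing the spaces in which dual solvability suffices

In this section $X$ is only assumed to be normed. The definitions above and Lemma 2.1(i) do not require completeness.

**Theorem 6.1** *For a real normed space $X$, the following statements are equivalent:*

*(i) $X$ is complete and has property (CC).*

*(ii) Every consistent system of continuous linear inequalities in $X$ for which $(\mathrm D_f)$ is solvable for all $f\in\mathcal L(X)$ is LFM.*

*(iii) Every system as in (ii) whose solution set is bounded is FM.*

**Proof.** Theorem 5.1 and Corollary 4.1 show that (i) implies (ii) and (iii). Assuming that (i) fails, we construct a linear system with bounded solution set which is not LFM, although $(\mathrm D_f)$ is solvable for all $f\in\mathcal L(X)$. This refutes both (ii) and (iii). By Lemma 2.1(i), solvability of $(\mathrm D_f)$ means that the finite infimum

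$$m:=\inf_{(w,r)\in K_0}\{r+f^*(-w)\}\tag{6.1}$$

is attained.

*Suppose that $X$ is not complete.* Take $\xi\notin X$ in its completion, let $H:=\{w\in X^*\mid w(\xi)=0\}$, and consider $\{w(x)\le0,\ w\in H\}$. A solution annihilates $H$, so it is a multiple of $\xi$. Hence $A=\{0\}$, whereas $K_0=H\times\mathbb R_+$, and the system is not LFM.

The set $H\cap B$ is compact for the weak* topology of the completion, and therefore for that of $X$. Since $f^*$ is weak*-lsc with bounded domain, (6.1) is attained.

*Suppose that $X$ is complete and fails (CC).* Let $Q$ be countably convex-compact and let $w_0\in(\operatorname{cl}Q)\setminus Q$. Put $P:=Q+sB$, with $s$ so large that $B\subset P$.

The set $P$ is countably convex-compact. Indeed, let decreasing weak*-closed convex sets $D_n$ meet $P$. The sets $D_n+sB$ have a common point $q\in Q$. The nonempty weak*-compact sets $D_n\cap(q+sB)$ then have a common point, which lies in $P$.

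The set $P$ is not weak*-closed. As $Q$ is norm closed, some $\zeta\in X^{**}$ satisfies $\zeta(w_0)>\sup_Q\zeta$. The supremum of $\zeta$ on $w_0+sB\subset\operatorname{cl}P$ therefore exceeds its supremum on $P$.

Consider $\{w(x)\le1,\ w\in P\}$. We have $0\in A\subset U$ and

$$K_0=\{(rq,r)\mid q\in P,\ r\ge0\}.$$

Suppose that this system is LFM, and let $w\in\operatorname{cl}P$, so that $\delta_A^*(w)\le1$. By the Bishop-Phelps theorem, $w$ is a norm limit of functionals $w_n$ attaining their supremum on $A$. The LFM property gives $w_n\in s_nP$, where $s_n:=\max\{1,\delta_A^*(w_n)\}\to1$. Since $P$ is norm closed, $w\in P$. Thus $P$ would be weak*-closed, a contradiction.

It remains to show that (6.1) is attained. Put

$$E_n:=\{(w,r)\mid r+f^*(-w)\le m+1/n\},$$

and choose $(r_nq_n,r_n)\in E_n$ with $q_n\in P$ and $r_n\ge0$. Since $f^*\ge-f(0)$, the sequence $(r_n)$ is bounded, and we may assume $r_n\to\bar r$. Choose $\eta_n\downarrow0$ with $\|(\bar rq_n,\bar r)-(r_nq_n,r_n)\|\le\eta_n$. The sets

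$$\{q\in X^*\mid \operatorname{dist}((\bar rq,\bar r),E_n)\le\eta_n\}$$

are weak*-closed, convex and decreasing, and the $n$-th contains $q_n$. So they have a common point $\bar q\in P$. The point $(\bar r\bar q,\bar r)\in K_0$ then belongs to every $E_n$, and attains (6.1). $\square$

Finally, we place (CC) between two known properties of Banach spaces. Property (E′) requires bounded convex weak* sequentially closed subsets of $X^*$ to be weak*-closed. It implies (CC), by the remark following Definition 2.2.

In turn, (CC) implies Corson's property (C). By Pol's theorem [13], (C) holds if and only if, for every convex $Q_0\subset B$, the set $\operatorname{cl}Q_0$ is the union of the weak* closures of the countable subsets of $Q_0$. That union is convex, and each sequence in it has a cluster point in it. So it is countably convex-compact, and under (CC) it equals $\operatorname{cl}Q_0$.

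In particular, $\ell^\infty$ fails (CC), since it fails (C); there our results apply through (S)(b). Under the Proper Forcing Axiom, (C) and (E′) are equivalent [10], and Theorem 6.1 then describes exactly the Banach spaces with Corson's property [9].
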